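# Canonical variables under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study canonical correlation analysis (CCA) when the two dimensions grow in proportion to the sample size $S$. There is one signal, which has four moments and is strong enough to be detected under Gaussian noise. The noise is independent and symmetric, with finite variance and power-law densities whose tail indices average to $\mu>2$. For $\mu<3$ spurious correlations overtake the signal, and we ask whether any sample canonical variable still estimates it. If $\mu>5/2$, exactly one does, with the same limiting angle as under Gaussian noise. If $\mu=5/2$, the best one keeps a fraction of the Gaussian squared cosine that stays away from $0$ and $1$. If $\mu<5/2$, all of them are asymptotically orthogonal to the signal, which spreads over order $S^{5-2\mu}$ outlying variables according to an explicit Cauchy law. In all three cases a data-driven combination of the sample canonical variables attains the Gaussian angle.

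## 1 Introduction

### 1.1 Background

From $S$ joint observations of two random vectors of dimensions $K$ and $M$, CCA produces an ordered list of pairs of linear combinations, the sample canonical variables, together with their correlations. When the dimensions are proportional to $S$, pure noise yields squared correlations that follow the law of Wachter (1980) on an interval $[\lambda_-,\lambda_+]$. A strong signal adds an outlier (Bao et al., 2019; Ma and Yang, 2023). Bykhovskaya and Gorin (2026), henceforth BG, computed the limiting angle between the leading sample canonical variable and the true one. Pu et al. (2026) treat the weight vectors for Gaussian data.

These results, like the edge theory of Yang (2022), require about four moments of the noise. BG go further by simulation. Student data with $3$ degrees of freedom reproduce their angles. With $2.5$ degrees of freedom the errors are much larger, which they attribute to slower convergence.

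The two experiments suggest a question. Heavy tails can put accidental correlations ahead of the signal and make the first canonical variable useless. A practitioner, however, sees the whole list. *Is the signal still somewhere on it?*

### 1.2 Heavy-tailed CCA setup

We use the one-signal model of BG. The signal has four moments, and the noise has symmetric power-law densities with finite variance. Let $\mu$ be the average of the tail indices of the two data sets.

A spurious correlation appears when one observation contains an entry of order $\sqrt S$ in both data sets. We call this a collision. For $\mu<3$ there are order $S^{3-\mu}$ collisions, and their correlations fill the interval $(\lambda_+,1)$.

Our main result is that a detectable signal survives among them precisely when $\mu>5/2$. Thus the second experiment of BG uses the critical noise law. We also describe the critical case, and below it we find the profile and the number of the pieces into which the signal breaks. Finally, we show how to put the pieces back together from the data.

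### 1.3 Other related literature

#### 1.3.1 CCA vs. PCA and correlation matrices

For Wigner and sample covariance matrices a single large entry creates an outlier, and the critical tail index is $4$ (Biroli et al., 2007; Auffinger et al., 2009). Diaconu (2022) studies finite-rank perturbations of heavy-tailed Wigner matrices. For sample correlation matrices, Lin et al. (2026) and Li et al. (2026) show that extreme eigenvalues come from collisions of large entries. Our preliminary Proposition 2.1 rests on their mechanism. Our theorems concern an eigenvector surrounded by a growing number of such eigenvalues.

#### 1.3.2 CCA vs. the Rosenzweig–Porter and Anderson models

A level coupled weakly to a dense spectrum is expected to acquire a Cauchy, or Breit–Wigner, profile. For a diagonal matrix plus an independent Wigner matrix, see Kravtsov et al. (2015), von Soosten and Warzel (2019), and Benigni (2020). In CCA the levels and their couplings come from the same entries. We therefore adapt tools from the Anderson model: the estimate of Wegner (1981), the vector fields of Klopp (1995), and the interlacing argument of Combes et al. (2009).

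#### 1.3.3 Reassembly vs. other recovery methods

Ding et al. (2020) recover a spike in heavy-tailed Wigner noise using self-avoiding walks. Our procedure uses only the output of CCA. It is a variant of the fourth-order method of Cardoso (1989) and the sparse vector algorithm of Hopkins et al. (2016).

### 1.4 Outline of the paper

Section 2 states the phase transition, Section 3 gives the recovery procedure, and Section 4 concludes. The appendices contain the proofs.

## 2 Basic framework

### 2.1 Population setting

**Assumption 1.** After invertible linear transformations of $\mathbf u\in\mathbb R^K$ and $\mathbf v\in\mathbb R^M$, the following holds.

1. The signal $(u_1,v_1)$ has a fixed law with zero means, unit variances, correlation $\rho\in[0,1)$, and finite fourth moments.
2. The other coordinates, called the noise, are independent of each other and of the signal. Those of $\mathbf u$ have a fixed even density $f_u$, and those of $\mathbf v$ have a fixed even density $f_v$. Both have unit variance, and for some $\alpha_u,\alpha_v>2$ and $C_u,C_v>0$,
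$$f_u(t)\sim\tfrac12C_u\alpha_ut^{-\alpha_u-1},\qquad f_v(t)\sim\tfrac12C_v\alpha_vt^{-\alpha_v-1},\qquad t\to\infty.$$

Put $\mu=(\alpha_u+\alpha_v)/2$. For standardized Student noise, $\mu$ is the number of degrees of freedom. The transformations are unknown, but CCA does not depend on them, so we take them to be identities.

### 2.2 Sample setting

The columns of $\mathbf U$ and $\mathbf V$ are $S$ independent samples of $(\mathbf u,\mathbf v)$. Their first rows $\mathbf x,\mathbf y\in\mathbb R^S$ are the true canonical variables. Throughout,
$$K\le M,\qquad S/K\to\tau_K<\infty,\qquad S/M\to\tau_M,\qquad \tau_K^{-1}+\tau_M^{-1}<1.$$
Let $\lambda_1\ge\dots\ge\lambda_K$ be the squared sample canonical correlations and $(\widehat{\mathbf x}_j,\widehat{\mathbf y}_j)$ the corresponding unit canonical variables. Let $\theta_{x,j}$ be the angle between $\mathbf x$ and $\widehat{\mathbf x}_j$, and define $\theta_{y,j}$ similarly. Limits of random variables are in probability.

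### 2.3 Results

Write $a=\tau_K-1$ and $b=\tau_M-1$, and set
$$\mathfrak z(q)=\frac{(aq+1)(bq+1)}{q\tau_K\tau_M},\qquad \rho_c^2=\frac1{\sqrt{ab}},\qquad \lambda_\pm=\mathfrak z(\pm\rho_c^2),\qquad z_\rho=\mathfrak z(\rho^2).$$
With $q=\rho^2$, set
$$\mathfrak s_x=\frac{a(1-q)(bq+1)}{(abq-1)(aq+1)},\qquad \sigma_{zz}=\frac{2(1-q)^2(2abq+a+b)(abq^2-1)}{q^2\tau_K^2\tau_M^2},$$
and define $\mathfrak s_y$ by exchanging $a$ and $b$. For Gaussian data and $\rho^2>\rho_c^2$, the outlier $\lambda_1$ tends to $z_\rho$ with asymptotic variance $\sigma_{zz}/S$, and $\sin^2\theta_{x,1}\to\mathfrak s_x$ (BG, Theorems 2.5 and 2.7).

The tails enter through
$$\Lambda(q)=\frac{C_uC_v\alpha_u}{2\tau_K\tau_M}\int_0^{1/q-1}t^{\alpha_u/2-1}\Bigl(\frac{1/q-1-t}{1+t}\Bigr)^{\alpha_v/2}dt,\qquad \mathfrak d=\frac{|\Lambda'(\rho^2)|}{\mathfrak z'(\rho^2)},\qquad \gamma=\frac\pi2\sigma_{zz}\mathfrak d.$$
The function $\Lambda$ is smooth on $(0,1)$, with $\Lambda'<0$. It counts the spurious correlations.

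**Proposition 2.1.** Suppose that Assumption 1 holds and $\mu<3$. For every $q\in(\rho_c^2,1)$,
$$S^{\mu-3}\,\#\{j:\lambda_j>\mathfrak z(q)\}\to\Lambda(q).$$

Fix $\varepsilon>0$ and call $j$ *outlying* if $\lambda_j>\lambda_++\varepsilon$.

**Theorem 2.2.** Suppose that Assumption 1 holds, $\rho^2>\rho_c^2$, and $\varepsilon<z_\rho-\lambda_+$. Then
$$\sum_{j\text{ outlying}}\cos^2\theta_{x,j}\to1-\mathfrak s_x,\qquad \max_{j\text{ not outlying}}\cos^2\theta_{x,j}\to0.\tag{1}$$

1. If $\mu>5/2$, there is a random index $j_*$ such that
$$\lambda_{j_*}\to z_\rho,\qquad \sin^2\theta_{x,j_*}\to\mathfrak s_x,\qquad \sin^2\theta_{y,j_*}\to\mathfrak s_y.$$
2. If $\mu=5/2$, then
$$\lim_{\epsilon\downarrow0}\liminf_{S\to\infty}\mathbb P\Bigl(\epsilon<\max_j\cos^2\theta_{x,j}<1-\mathfrak s_x-\epsilon\Bigr)=1.$$
3. If $\mu<5/2$, then $\max_j\cos^2\theta_{x,j}\to0$.

The same statements hold for $y$.

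The next theorem says where the signal goes in the third case.

**Theorem 2.3.** In the setting of Theorem 2.2, let $\mu<5/2$. Let $\widehat z$ be a median of the outlying $\lambda_j$ weighted by $\cos^2\theta_{x,j}$. For fixed $t_1<t_2$, put
$$\mathcal I=\{j:\ t_1<S^{\mu-2}(\lambda_j-\widehat z)<t_2\}.$$
Then $\widehat z\to z_\rho$ and
$$\sum_{j\in\mathcal I}\cos^2\theta_{x,j}\to(1-\mathfrak s_x)\int_{t_1}^{t_2}\frac{\gamma\,dt}{\pi(t^2+\gamma^2)},\qquad \frac{|\mathcal I|}{S^{5-2\mu}}\to\mathfrak d\,(t_2-t_1).\tag{2}$$
Moreover, if $N_S=o(S^{5-2\mu})$, then the $N_S$ largest outlying values of $\cos^2\theta_{x,j}$ have sum tending to $0$. The same holds for $y$, with the same $\widehat z$ and $\gamma$.

### 2.4 Discussion and implications

For $\mu<3$ we have $\lambda_1\to1$, and the leading canonical variable is asymptotically orthogonal to the signal. So heavy tails change the limit itself. For $5/2<\mu<3$ the estimator analyzed by BG is still on the list, at position $j_*\sim\Lambda(\rho^2)S^{3-\mu}$.

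Here is an informal reason for the value $5/2$. Neighboring spurious correlations are about $S^{\mu-3}$ apart, and the signal is coupled to each with strength $S^{-1/2}$. Mixing begins when these scales meet. The formula for $\gamma$ has the form of Fermi's golden rule, and the mean squared coupling in it is half the variance in the Gaussian central limit theorem.

Only the sum of the tail indices matters. If one data set has index at least $3$, the signal survives for every index above $2$ in the other.

## 3 Reassembling the signal

Spurious canonical variables put much of their mass on a few observations, and the signal does not. Define
$$\Psi=\sum_j(\lambda_j-\lambda_+)_+\,\widehat{\mathbf x}_j\widehat{\mathbf x}_j^{\mathsf T},\qquad \mathcal L(v)=\sum_{k=1}^S\Psi_{kk}v_k^2.$$
Restrict the quadratic form $\mathcal L$ to the span $\mathcal O$ of the outlying $\widehat{\mathbf x}_j$. Let $l_1\le l_2$ be its two smallest eigenvalues, with the value $+\infty$ when they do not exist. Let $\check{\mathbf x}\in\mathcal O$ be a unit minimizer.

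**Theorem 3.1.** Suppose that Assumption 1 holds. There is $l_0>0$, depending on $\varepsilon$ and the tail indices, with the following properties.

1. Let $\rho^2>\rho_c^2$ and $\varepsilon<z_\rho-\lambda_+$. Then $l_1\to0$ and $\mathbb P(l_2>l_0)\to1$. The squared sine of the angle between $\mathbf x$ and $\check{\mathbf x}$ tends to $\mathfrak s_x$. The projection of $\check{\mathbf x}$ on the row space of $\mathbf V$ has squared length tending to $z_\rho$.
2. If $\rho^2\le\rho_c^2$, then $\mathbb P(l_1>l_0)\to1$.

The same holds for $y$.

Computing $\check{\mathbf x}$ requires neither the tail indices nor the transformations in Assumption 1. Since $z_\rho$ is also estimated, one can solve for $\rho^2$ and report the angle as BG do.

## 4 Conclusion

Under Assumption 1, the signal loses first place in the CCA output when $\mu<3$, but it disappears from the list only when $\mu<5/2$. Even then, the outlying variables jointly determine it as accurately as the leading variable does under Gaussian noise.

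We have not identified a limit law for the best angle at $\mu=5/2$. We have also not treated signals with infinite fourth moments.

## Appendix A. The master equation

In the appendices all rows, including $\mathbf x$ and $\mathbf y$, are divided by $\sqrt S$. We put $n=S^{3-\mu}$ and $c_*=\sqrt{z_\rho}$. The letter $C$ denotes constants, and $A\prec B$ means $A\le B(\log S)^C$. Matrix errors are in operator norm.

### A.1 Adding rows

Let $J$ exchange the two summands of $\mathbb R^S\oplus\mathbb R^S$. Given two matrices, let $\mathcal P$ project on the direct sum of their row spaces, and let $H$ be the compression of $J$ to that sum.

The eigenvalues $h$ of $H$ are plus and minus the canonical correlations, with eigenvectors $\psi_h=(\widehat{\mathbf x},\pm\widehat{\mathbf y})/\sqrt2$, and zeros from unpaired directions. The vectors $r_h=(J-h)\psi_h$ have length at most $1$. They are orthogonal to each other and to the range of $\mathcal P$. With $D=z-J$, put
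$$R(z)=\sum_h\frac{\psi_h\psi_h^{\mathsf T}}{z-h},\qquad F(z)=D-DR(z)D=\mathcal P^\perp D\mathcal P^\perp+\sum_h\frac{r_hr_h^{\mathsf T}}{h-z}.\tag{3}$$

Append the columns of matrices $X$ and $Y$ as new rows, and mark the resulting objects by $+$. Put $Z=\operatorname{diag}(X,Y)$ and $\Phi=Z^{\mathsf T}FZ$, and assume that $\mathcal P^\perp Z$ is injective. The following is a block form of the master equation of BG.

**Lemma A.1.**

1. For $\operatorname{Im}z>0$ we have $\operatorname{Im}\Phi\ge(\operatorname{Im}z)Z^{\mathsf T}\mathcal P^\perp Z$ and $F^+=F-FZ\Phi^{-1}Z^{\mathsf T}F$.
2. Let $c$ be real and outside the spectrum of $H$. The number of eigenvalues above $c$ increases, from $H$ to $H^+$, by the number of negative eigenvalues of $\Phi(c)$.
3. Such a $c$ is an eigenvalue of $H^+$ if and only if $\det\Phi(c)=0$. If the eigenvector $\psi$ equals $Z\xi$ plus an element of the old space, then
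$$\Phi(c)\xi=0,\qquad(c-J)\psi=F(c)Z\xi,\qquad|\psi|^2=\xi^{\mathsf T}\Phi'(c)\xi\ge|\mathcal P^\perp Z\xi|^2.$$

*Proof.* The columns of $(I-RD)Z$ complete a basis of the old space to a basis of the new one. In this basis the bilinear form $D$ is block diagonal, with blocks $z-H$ and $\Phi$. Inverting it gives the formula in part 1. Sylvester's law of inertia gives part 2. Its kernel gives part 3, since $F'=(I-DR)(I-RD)$. The inequalities follow from (3). ∎

We also use interlacing: adding or changing one row changes the number of eigenvalues above any level by at most one.

### A.2 Traces

Suppose the row spaces have dimensions $k_1S\le k_2S$ and canonical correlations $c_j$. Let $m(z)$ be the $2\times2$ matrix of traces of the four blocks of $F(z)$, divided by $S$. Formula (3) gives
$$m(z)=\begin{pmatrix}z(1-2k_1)-\frac{k_2-k_1}z&k_1z^2+k_2-1\\k_1z^2+k_2-1&z(1-k_1-k_2)\end{pmatrix}+g(z)\Theta(z),\tag{4}$$
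where
$$g(z)=\frac1S\sum_j\frac{2z}{c_j^2-z^2},\qquad\Theta(z)=\frac{1-z^2}2\begin{pmatrix}1&-z\\-z&1\end{pmatrix}.$$
Up to factors $z$ and $-1$, these entries are the three brackets of the limiting master equation in BG, Appendix C.2. By the computation there, their value for the Wachter law is
$$\mathfrak m(z)=\ell\begin{pmatrix}\beta_1&-1\\-1&\beta_2\end{pmatrix},\qquad\ell=\frac{abq-1}{q\tau_K\tau_M},\quad\beta_1=\frac{zq\tau_M}{bq+1},\quad\beta_2=\frac{zq\tau_K}{aq+1}.\tag{5}$$
Here $q=q(z)$ is the root of $\mathfrak z(q)=z^2$ with $|q|>\rho_c^2$. We have $\beta_1\beta_2=q$ and $1-z^2=(1-q)\ell$. On $(\sqrt{\lambda_+},1)$ the functions $\ell,\beta_1,\beta_2,q'$ are positive.

## Appendix B. Asymptotic approximations

### B.1 Small entries

Put $\delta=(\log S)^{-3}$.

**Lemma B.1.** Take two matrices with $S$ columns and with $(1+o(1))K$ and $(1+o(1))M$ rows. Let their entries be independent, symmetric, and bounded by $\delta$, with a variance $(1+o(1))/S$ that is constant within each matrix. Let $\Pi$ be a deterministic projector of rank $o(S)$, and put $\widehat\Pi=\operatorname{diag}(\Pi,\Pi)$. Outside an event of probability $O(S^{-12})$, the following holds with deterministic error bounds.

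1. The matrices have full rank. Their squared canonical correlations lie within $o(1)$ of $[\lambda_-,\lambda_+]$, and their empirical law tends to the Wachter law.
2. We have $\widehat\Pi\mathcal P^\perp\widehat\Pi\ge C^{-1}\widehat\Pi$. Also $\widehat\Pi F(z)\widehat\Pi=\mathfrak m(z)\otimes\Pi+o(1)$, locally uniformly for $z^2\notin\{0\}\cup[\lambda_-,\lambda_+]$.
3. If the columns of $E$ are $o(S)$ prescribed rows of the two matrices, then $E^{\mathsf T}E=I+o(1)$ and $\Pi E=o(1)$.

*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1). Let $X$ be a deterministic self-adjoint $d\times d$ matrix plus a sum of independent centered self-adjoint matrices of norm at most $r$. Put
$$\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|,\qquad\sigma_*^2=\sup_{|v|=|v'|=1}\mathbb E|\langle v,(X-\mathbb EX)v'\rangle|^2.$$
The theorem compares $X$ with the Gaussian matrix of the same mean and covariance. With probability at least $1-de^{-t}$, their spectra are within Hausdorff distance $C(\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt)$.

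Pad our matrices with zeros to make them square. For any fixed self-adjoint block matrix that is affine in them, $\sigma=O(1)$, $\sigma_*=O(S^{-1/2})$, and $r=O(\delta)$. Taking $t=C\log S$ gives distance $o(1)$, with failure probability below any prescribed power of $S$. In particular, our matrices have bounded norms.

Now let $\mathsf f$ be a fixed self-adjoint polynomial in the matrices, their transposes, and deterministic contractions. Linearization (Anderson, 2013) gives self-adjoint affine block matrices $X_y$, $y\in\mathbb R$, with
$$\|(\mathsf f-y)^{-1}\|\le\|X_y^{-1}\|\le C\bigl(1+\|(\mathsf f-y)^{-1}\|\bigr).$$
Apply the theorem for $y$ on a bounded grid of mesh $1/S$. It follows that $\|\mathsf f\|$ exceeds its Gaussian counterpart by at most $o(1)$. Passing to $\mathsf f^{\mathsf T}\mathsf f$ removes self-adjointness.

The standard bounds on Gaussian singular values therefore transfer to our matrices. This proves part 3 and bounds the singular values away from zero. Consequently the projectors $P,Q$ on the row spaces are uniformly approximable by fixed polynomials, and the comparison extends to polynomials in $P,Q,\Pi$.

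For Gaussian matrices, $P$ and $Q$ are independent uniformly distributed projectors. The Wachter law and the convergence of the edges hold (Wachter, 1980; Johnstone, 2008), with exponentially small error probabilities by concentration on the orthogonal group. The same concentration and a net of size $e^{o(S)}$ give
$$\Pi\,\mathsf f(P,Q)\,\Pi=\bigl(\lim S^{-1}\mathbb E\operatorname{tr}\mathsf f(P,Q)\bigr)\Pi+o(1).$$
The comparison transfers this bound, as well as the bounds on $\|PQP\|$ and $\|P(I-Q)P\|$. Taking coordinate projectors for $\Pi$ and a union bound transfers the traces. This proves part 1. Part 2 follows by approximating the blocks of $F(z)$ with polynomials in $P$ and $Q$. ∎

### B.2 Large entries

Call a noise entry *large* if its absolute value exceeds $\delta$. This has probability $\pi_u\prec S^{-\alpha_u/2}$ in $\mathbf U$ and $\pi_v\prec S^{-\alpha_v/2}$ in $\mathbf V$. A noise row is *heavy* if it contains a large entry and *light* otherwise. Let $\mathcal J$ be the set of columns containing a large entry, and $\Pi_{\mathcal J}$ the corresponding coordinate projector.

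A *collision* is a column with large entries in both matrices. It is *simple* if it has exactly one in each, and their two rows contain no other large entry. Changing the signs of these rows, we take the two entries to be $s,t>0$. The *strength* of the collision is
$$\upsilon=\frac{s^2t^2}{(1+s^2)(1+t^2)}.$$

Fix $0<\kappa<\min(\alpha_u/2-1,\alpha_v/2-1,1/2)$. The expected number of colliding pairs of entries is at most $S^3\pi_u\pi_v$. Requiring another large entry in their column or rows costs a factor $CS(\pi_u+\pi_v)$. Hence
$$\begin{aligned}&\mathbb E\,\#\{\text{large entries in collisions}\}\prec n,\\&\mathbb E\,\#\{\text{large entries in non-simple collisions}\}\le nS^{-\kappa}.\end{aligned}\tag{6}$$

Let $\nu$ be the measure on $(0,\infty)^2$ with density $\frac{C_uC_v\alpha_u\alpha_v}{\tau_K\tau_M}s^{-\alpha_u-1}t^{-\alpha_v-1}$. Then $\nu(\upsilon>q)=\Lambda(q)$. If $f$ is bounded and vanishes when $\min(s,t)$ is small, then
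$$\frac1n\sum_{k\text{ simple}}f(s_k,t_k)=\int f\,d\nu+o(1)+O_{L^1}(n^{-1/2}+S^{-\kappa}).\tag{7}$$
Indeed, the sum over all colliding pairs is a sum over $S$ independent columns. Each has mean $(n/S)(\int f\,d\nu+o(1))$ and second moment $O(n/S)$. The non-simple pairs are removed by the count behind (6).

Form the bipartite graph of rows and columns whose edges are the large entries. Its expected number of subtrees with $j$ edges is $O(S^{1-j\kappa})$. Together with Chernoff's bound, this gives a constant $L$ such that, outside probability $O(S^{-10})$, there are at most $S^{1-\kappa}$ edges and every component has at most $L$ vertices.

Write the heavy rows as the columns of $B_u+E_u$ and $B_v+E_v$, where $B_u,B_v$ hold the large entries. Condition on the graph. Fill the large positions of $E=(E_u,E_v)$ with independent small entries, which changes $E$ by at most $L\delta$ in norm. Lemma B.1(3) and a union bound give
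$$E^{\mathsf T}E=I+o(1),\qquad\Pi_{\mathcal J}E=o(1),\qquad\max_k|E^{\mathsf T}e_k|=o(1).$$
Next, for each $k\le S$, apply Lemma B.1(1,2) to the light rows, with $\Pi$ projecting on the span of $\mathbb R^{\mathcal J}$, $E$, $\mathbf x$, $\mathbf y$, and $e_k$.

Let $\mathcal G$ be the event that all these conclusions hold. Then $\mathbb P(\mathcal G^c)=O(S^{-10})$, and **$\mathcal G$ does not depend on the values of the large entries**. On $\mathcal G$ the whole noise obeys the Wachter law, by interlacing.

Set
$$X=(B_u+E_u)(I+B_u^{\mathsf T}B_u)^{-1/2},\qquad\widetilde B_u=B_u(I+B_u^{\mathsf T}B_u)^{-1/2},$$
define $Y,\widetilde B_v$ similarly, and put $T=\widetilde B_u^{\mathsf T}\widetilde B_v$. On $\mathcal G$, uniformly in the values of the large entries,
$$X^{\mathsf T}X=I+o(1),\qquad X^{\mathsf T}Y=T+o(1),\qquad\Pi_{\mathcal J}X=\widetilde B_u+o(1),\tag{8}$$
and likewise for $Y$. Adding the heavy rows to the light ones therefore gives
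$$\Phi(z)=\ell\begin{pmatrix}\beta_1I&-T\\-T^{\mathsf T}&\beta_2I\end{pmatrix}+o(1).\tag{9}$$
This estimate is locally uniform, so it can be differentiated. For fixed nonreal $z$, $\Phi^{-1}$ is bounded by Lemma A.1(1).

The matrices $\widetilde B_u,\widetilde B_v,T$ are block diagonal over the components of the graph. A simple collision contributes the block $\sqrt\upsilon$ to $T$.

The signal behaves as one more component. Its projection on an independent subspace of dimension $o(S)$ tends to zero. Thus (8) and (9) remain true in probability after $\mathbf x,\mathbf y$ are appended, with a block $\rho$ added to $T$ and zero columns added to $\widetilde B_u,\widetilde B_v$.

*Proof of Proposition 2.1.* Apply Lemma A.1(2) and (9) at $c=\sqrt{\mathfrak z(q)}$. The number of noise correlations above $c$ lies between the numbers of squared singular values of $T$ above $q+o(1)$ and above $q-o(1)$. The non-simple part of $T$ has rank at most the number of non-simple collisions. Now use (6) and (7). The signal changes the count by at most two. ∎

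### B.3 The total weight of the outliers

Here $F,R,m$ refer to the whole noise and $Z=\operatorname{diag}(\mathbf x,\mathbf y)$. By Lemma A.1,
$$W:=Z^{\mathsf T}R^+Z=Z^{\mathsf T}RZ+N^{\mathsf T}\Phi^{-1}N,\qquad N=Z^{\mathsf T}FD^{-1}Z.\tag{10}$$
This matrix records the angles, because
$$W_{11}(z)=\sum_j\frac{\langle\mathbf x,\widehat{\mathbf x}_j\rangle^2}2\Bigl(\frac1{z-\sqrt{\lambda_j}}+\frac1{z+\sqrt{\lambda_j}}\Bigr)$$
and $|\mathbf x|\to1$. The entry $W_{22}$ does the same for $\mathbf y$, with an extra pole at $0$ from the unpaired directions.

Let $\Sigma$ be the covariance matrix of the signal, and let $\circ$ denote the entrywise product. If $A$ is independent of the signal, then the forms $\mathbf x^{\mathsf T}A\mathbf x$, $\mathbf x^{\mathsf T}A\mathbf y$, $\mathbf y^{\mathsf T}A\mathbf y$ have, given $A$,
$$\text{mean }\Sigma_{ij}S^{-1}\operatorname{tr}A\quad\text{and variance at most }CS^{-2}\|A\|_{\mathrm{HS}}^2.\tag{11}$$

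**Lemma B.2.** If $\rho^2>\rho_c^2$, then $\sum_j\cos^2\theta_{x,j}\,\delta_{\lambda_j}$ converges weakly to a deterministic measure. Its restriction to $(\lambda_+,1]$ is $(1-\mathfrak s_x)\delta_{z_\rho}$, and it has no other atoms. The same holds for $y$. In particular, (1) holds.

*Proof.* For nonreal $z$, (5) and (11) show that $\Phi$ and $N$ converge to
$$\Phi_0=\mathfrak m\circ\Sigma,\qquad N_0=\begin{pmatrix}a/\tau_K&\rho z/(bq+1)\\\rho z/(aq+1)&b/\tau_M\end{pmatrix},$$
where $\det\Phi_0=\ell^2(q-\rho^2)$. The diagonal of $Z^{\mathsf T}RZ$ contributes only the symmetrized Wachter law and possibly an atom at $0$.

We have $|q|=\rho_c^2$ when $z^2\in[\lambda_-,\lambda_+]$. Hence $N_0^{\mathsf T}\Phi_0^{-1}N_0$ is bounded near every real point other than $0$ and $\pm c_*$. Beyond $\sqrt{\lambda_+}$ it is real and analytic except at $c_*$.

At $c_*$ the matrix $N_0^{\mathsf T}$ fixes the null vector $(\rho,\beta_1)^{\mathsf T}$ of $\Phi_0$. The residue is therefore $\operatorname{adj}\Phi_0/(\ell^2q')$, whose diagonal entries are
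$$\frac{\beta_2}{\ell q'}=\frac{1-\mathfrak s_x}2,\qquad\frac{\beta_1}{\ell q'}=\frac{1-\mathfrak s_y}2.\tag{12}$$

It remains to consider $0$. If $a=b$, then $z/(aq+1)$ is bounded there and no atom occurs. If $a>b$ and $0<c<\sqrt{\lambda_-}$, then $\ell\beta_1<0<\ell\beta_2$. Apply Lemma A.1(2) to (9) with the signal included. Each row added to $\mathbf U$ contributes one negative eigenvalue, so all $K$ correlations exceed $c$ with probability tending to one. ∎

## Appendix C. Local density of the spurious correlations

In this appendix $\rho^2>\rho_c^2$, and $c_j$ are the canonical correlations of the noise. They are almost surely distinct.

Fix compact intervals $I_1\subset I_0\subset(\sqrt{\lambda_+},1)$, with $c_*$ interior to $I_1$ and $I_1$ interior to $I_0$. Fix a compact interval $Q_0\subset(0,1)$ containing $q(I_0)$ in its interior. Call a simple collision *resonant* if $\upsilon\in Q_0$.

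Parametrize a simple collision by $\upsilon$ and $\phi=t^2/(s^2+t^2)$. At fixed $\phi$,
$$2\upsilon\Bigl(\frac1{1+s^2}+\frac1{1+t^2}\Bigr)\partial_\upsilon=s\partial_s+t\partial_t,\tag{13}$$
and the factor in parentheses is at least $1-\upsilon$. For a large entry $e$, write $s_e$ for its absolute value and $\partial_e$ for the derivative in $s_e$.

### C.1 An upper bound

**Lemma C.1.** On $\mathcal G$, every noise correlation $c\in I_0$ satisfies
$$\sum_{e\text{ in collisions}}|s_e\partial_ec|\ge C^{-1},\tag{14}$$
$$\Bigl|q'(c)\sum_{k\text{ resonant}}|\partial_{\upsilon_k}c|-1\Bigr|\le o(1)+C\mathcal R(c),\tag{15}$$
where $\mathcal R(c)$ is the part of the sum in (14) that comes from non-simple collisions.

*Proof.* Let $\widehat{\mathbf x},\widehat{\mathbf y}$ be the unit canonical variables for $c$, with heavy parts $X\xi_1$ and $Y\xi_2$. Put $p=\widetilde B_u\xi_1$ and $\widetilde p=\widetilde B_v\xi_2$. By Lemma A.1(3) and (9), $\xi$ is bounded and
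$$\beta_1\xi_1=T\xi_2+o(1),\qquad\beta_2\xi_2=T^{\mathsf T}\xi_1+o(1).\tag{16}$$
Thus $\beta_i|\xi_i|^2=\langle p,\widetilde p\rangle+o(1)$ for $i=1,2$. Insert this into $\xi^{\mathsf T}\Phi'\xi=2$ and use $\beta_1\beta_2=q$. The term with $\ell'$ is $o(1)$, and we obtain
$$\ell\langle p,\widetilde p\rangle=2q/q'+o(1).\tag{17}$$

The derivative of $c$ in the entry $(i,k)$ of $\mathbf U$ equals the coefficient of row $i$ in $\widehat{\mathbf x}$, multiplied by $(\widehat{\mathbf y}-c\widehat{\mathbf x})_k$. Lemma A.1(3) and (8) give
$$\Pi_{\mathcal J}(\widehat{\mathbf y}-c\widehat{\mathbf x})=\ell(\widetilde p-\beta_1p)+o(1).$$
Write $\approx$ for equality up to errors whose absolute values sum to $o(1)$ over $k$. Summing over the large entries of column $k$ in each matrix gives
$$\sum_{e\in\mathbf U}s_e\partial_ec\approx\ell p_k(\widetilde p_k-\beta_1p_k),\qquad\sum_{e\in\mathbf V}s_e\partial_ec\approx\ell\widetilde p_k(p_k-\beta_2\widetilde p_k).\tag{18}$$
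Since $\beta_1\beta_2=q<1$, at least one right-hand side has absolute value at least $\ell(1-\sqrt q)|p_k\widetilde p_k|$. The product $p_k\widetilde p_k$ vanishes outside collisions. So (17) gives (14), and the non-simple collisions contribute at most $C\mathcal R(c)+o(1)$ to $\langle p,\widetilde p\rangle$ in absolute value.

At a simple collision, (16) reads
$$\beta_1p_k=\frac{s^2}{1+s^2}\widetilde p_k,\qquad\beta_2\widetilde p_k=\frac{t^2}{1+t^2}p_k,$$
up to errors whose squares sum to $o(1)$. Multiplying these relations gives $(q-\upsilon_k)p_k\widetilde p_k\approx0$. Equation (16) also gives $p_k\widetilde p_k\approx\beta_1\xi_{1,k}^2\ge0$.

Thus the non-resonant simple collisions contribute $o(1)$. For the resonant ones, (13) and (18) give
$$|\partial_{\upsilon_k}c|\approx\frac{\ell p_k\widetilde p_k}{2\upsilon_k}\approx\frac{\ell p_k\widetilde p_k}{2q}.$$
Summing and using (17) proves (15). ∎

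**Lemma C.2.** For every $\varphi\ge0$ supported in $I_0$,
$$\mathbb E\sum_j\varphi(c_j)\prec n\int\varphi+S^{-9}\sup\varphi,\qquad\mathbb E\sum_j\varphi(c_j)\mathcal R(c_j)\le CnS^{-\kappa}\int\varphi.$$

*Proof.* Vary one magnitude $s_e$ and fix everything else. Apply Lemma A.1(3) to the addition of its row. All but finitely many levels $c$ are attained only at the roots of a nonzero polynomial of degree at most two in $s_e$. The area formula gives
$$\int\sum_j\varphi(c_j)|\partial_ec_j|\,ds_e\le2\int\varphi.$$
The conditional density of $s_e$ is at most $C/s_e$. Therefore $\sum_j\varphi(c_j)|s_e\partial_ec_j|$ has conditional expectation at most $C\int\varphi$. Sum over $e$ and use (6), (14), and the bound on $\mathbb P(\mathcal G^c)$. ∎

### C.2 Averaging over one collision

From now until the end of this appendix, $\mu\le5/2$.

For a simple collision $k$, write its rows as $se_k+u'$ and $te_k+v'$, where $u',v'$ vanish at coordinate $k$. Let $F^{(k)}$ correspond to the noise without these two rows. Form its $6\times6$ matrix on the vectors $(e,0)$ and $(0,e)$, $e\in\{e_k,u',v'\}$. Let $\epsilon_k(z)$ be the distance of this matrix from $\mathfrak m(z)\otimes I_3$. It does not depend on $s$ or $t$.

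**Lemma C.3.** For fixed $\epsilon>0$, uniformly in $c\in I_1$,
$$\mathbb E\bigl[\#\{k\text{ simple}:\epsilon_k(c)>\epsilon\};\mathcal G\bigr]\prec n^2/S.$$

*Proof.* On $\mathcal G$ the vectors $e_k,u',v'$ are orthonormal up to $o(1)$. Their products with the matrices formed by the remaining columns of $X$ and $Y$ have norm $o(1)$. Lemmas A.1(1) and B.1(2) therefore give $\epsilon_k(c+i\eta)=o(1)$ for fixed $\eta>0$, uniformly in $k$ and $c$.

Use (3) for $F^{(k)}$, and let $|r_h|_k^2$ be the sum of the squared scalar products of $r_h$ with the six vectors. Since $\sum_hr_hr_h^{\mathsf T}\le I$,
$$\epsilon_k(c)\le o(1)+C\eta+\sum_{h\in I_0}\frac{|r_h|_k^2}{|h-c|}.$$
Choose $\eta$ with $C\eta<\epsilon/4$.

Sum over all choices of two rows and a column $k$, keeping only the condition that the two entries are large. This condition has probability $\pi_u\pi_v$ and is independent of $u',v'$ and the other rows. Average over $u',v'$ and sum over $k$. The resulting total of $|r_h|_k^2$ is at most $C$.

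Now apply Lemma C.2 to the other rows. The expected number of choices with some $|h-c|<S^{-2}$ is $\prec n^2S^{-2}$. By Markov's inequality, the expected number of the remaining bad choices is at most
$$\frac C\epsilon S^2\pi_u\pi_v\,\mathbb E\sum_{h\in I_0}\frac1{\max(|h-c|,S^{-2})}\prec\frac{n^2}S.\qquad∎$$

Let $\mathfrak d_*=|\Lambda'(\rho^2)|q'(c_*)=2c_*\mathfrak d$, and define the normalized local density
$$\mathcal Y(z)=\frac1{\pi n\mathfrak d_*}\sum_{c_j\in I_0}\operatorname{Im}\frac1{c_j-z}.$$

**Proposition C.4.** Let $z\to c_*$ be deterministic, with $\operatorname{Im}z\ge1/S$. Let $\Xi,\Xi'\in[0,1]$ be functions of the noise. Suppose that changing one row in each matrix changes $\Xi$ by at most the original value of $\Xi'$. For every $\epsilon>0$ and all large $S$, uniformly in $\Xi,\Xi'$,
$$\bigl|\mathbb E(\mathcal Y(z)-1)\Xi\bigr|\le\epsilon\,\mathbb E\Xi+2\,\mathbb E\Xi'+S^{-\kappa/2}.$$

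*Proof.* **Step 1.** Put $\varphi(c)=\mathbf 1_{I_0}(c)\operatorname{Im}(c-z)^{-1}$. For resonant $k$, put
$$V_k=\frac1{\pi n\mathfrak d_*}\sum_j\varphi(c_j)q'(c_j)|\partial_{\upsilon_k}c_j|.$$
By (15) and Lemma C.2, on $\mathcal G$,
$$\mathcal Y=(1+o(1))\sum_kV_k+O_{L^1}(S^{-\kappa}).\tag{19}$$

**Step 2.** Condition on $k$ being resonant and on all variables except $\upsilon_k$. Let $\overline V_k$ be the conditional mean of $V_k$.

Write $s^{-2}=x\phi$ and $t^{-2}=x(1-\phi)$. Under $\nu$, the density of $x$ given $\phi$ is proportional to $x^{\mu-1}$, and $1/\upsilon=1+x+x^2\phi(1-\phi)$. Hence $\upsilon_k$ has conditional density $(1+o(1))f(\upsilon\mid\phi_k)$, where $f$ is smooth on $Q_0\times[0,1]$.

Add the two rows of the collision, divided by $\sqrt{1+s^2}$ and $\sqrt{1+t^2}$, to the other noise rows. Their coefficients on $e_k,u',v'$ have bounded derivatives in $\upsilon$, uniformly in $\phi$. If $\epsilon_k(c)\le\epsilon$, the resulting determinant is
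$$\det\Phi(c)=\ell^2(q(c)-\upsilon)+O(\epsilon)\quad\text{in }C^1(Q_0).$$
For small $\epsilon$, the level $c$ is therefore attained for exactly one $\upsilon\in Q_0$, namely $q(c)+O(\epsilon)$.

Whatever the value of $\epsilon_k(c)$, almost every level is attained at most four times. Indeed, without the normalization the determinant has degree at most four in the common scale of $s$ and $t$. The area formula now gives
$$n\mathfrak d_*\overline V_k=q'(c_*)f(\rho^2\mid\phi_k)+O(\epsilon)+O\Bigl(\int_{I_1}\varphi(c)\mathbf 1_{\epsilon_k(c)>\epsilon}\,dc\Bigr).$$
We have $\int_{\upsilon\in Q_0}f(\rho^2\mid\phi)\,d\nu=|\Lambda'(\rho^2)|$. Summing over $k$, and using (7) and Lemma C.3, we get on $\mathcal G$
$$\sum_k\overline V_k=1+O(\epsilon)+o_{L^1}(S^{-\kappa/2}).\tag{20}$$

**Step 3.** The supremum and infimum of $\Xi$ over $\upsilon_k$ do not depend on $\upsilon_k$, and both are within $\Xi'$ of $\Xi$. The event $\mathcal G$ does not depend on $\upsilon_k$ either. Since $V_k\ge0$,
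$$\Bigl|\mathbb E\Bigl[\sum_k(V_k-\overline V_k)\Xi;\mathcal G\Bigr]\Bigr|\le\mathbb E\Bigl[\sum_k\overline V_k\,\Xi';\mathcal G\Bigr].$$
Combine this with (19) and (20), and rename $\epsilon$. The event $\mathcal G^c$ contributes $O(S^{-8})$. ∎

## Appendix D. Proofs of the theorems

### D.1 The master equation near the signal

We return to the notation of Section B.3, with $\rho^2>\rho_c^2$. Split $g=g_0+g_1$ in (4), where
$$g_0(z)=\frac1S\sum_{c_j\in I_0}\frac1{c_j-z}.$$
Choose the scale $w$ as follows. If $\mu\le5/2$, let $w=n/S=S^{2-\mu}$. If $\mu>5/2$, let $w=S^{-1/2+\epsilon_0}$ with $0<\epsilon_0<\min(\mu-5/2,1/2)$.

**Lemma D.1.** There are deterministic real numbers $c_0\to c_*$ and $\vartheta_S\to\vartheta=\sigma_{zz}/(8z_\rho)$ with the following property. Put
$$\omega(z)=z-c_0+\vartheta_Sg_0(z),\qquad\mathfrak e^2=\frac{\operatorname{Im}g_0(z)}{S\operatorname{Im}z}.$$
Let $z$ be a random point of the upper half-plane such that $z$ and the noise are jointly independent of the signal. Suppose that $|z-c_0|+|g_0(z)|\prec w$ with probability tending to one, and that $\mathfrak e=O_P(w)$. Then $\Phi(z)\to\Phi_0(c_*)$ and
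$$W_{11}(z)=\frac{(1-\mathfrak s_x)/2+o_P(1)}{\omega(z)+\mathcal Z}+O_P(1),\tag{21}$$
where
$$\mathcal Z=O_P(S^{-1/2}+\mathfrak e)+o_P(w),\qquad\operatorname{Im}\mathcal Z=O_P(\mathfrak e)+o_P(w).$$
The last two $O_P$ bounds are uniform in the choice of $z$. The same holds for $W_{22}$ and $\mathfrak s_y$.

*Proof.* In a fixed disc around $c_*$, the function $g_1$ is analytic and bounded, and it converges to its Wachter value. Changing one row changes it by $O(1/S)$, by interlacing. The Efron–Stein inequality and Cauchy's formula show that $g_1-\mathbb Eg_1$ and its derivative are uniformly $O_P(S^{-1/2})$ in a smaller disc.

Let $\overline\Phi$ be $m\circ\Sigma$ with $g$ replaced by $\mathbb Eg_1$. It is real on the real axis and converges to $\Phi_0$. So $\det\overline\Phi$ has a real zero $c_0\to c_*$, at which its derivative $d_S$ tends to $\ell^2q'$. Define
$$\vartheta_S=d_S^{-1}\operatorname{tr}\bigl[\operatorname{adj}\overline\Phi(c_0)\,(\Theta(c_0)\circ\Sigma)\bigr].$$
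By (5), its limit is
$$\frac{(1-z_\rho)(\beta_1+\beta_2-2c_*\rho^2)}{2\ell q'}=\frac{\sigma_{zz}}{8z_\rho}.$$

Orthogonality of the $r_h$ gives
$$S^{-1}\|F\|_{\mathrm{HS}}\le C(S^{-1/2}+\mathfrak e),\qquad S^{-1}\|\operatorname{Im}F\|_{\mathrm{HS}}\le C(S^{-1/2}\operatorname{Im}z+\mathfrak e).$$
By (11), these bounds control $\Phi-m\circ\Sigma$ and its imaginary part.

Expand $\det\Phi(z)$ to first order around the real matrix $\overline\Phi(c_0)$. The quadratic terms are $o_P(w)$. We obtain $\det\Phi=d_S(\omega+\mathcal Z)$ with the stated bounds on $\mathcal Z$. The same estimates give $\Phi\to\Phi_0(c_*)$, $N\to N_0(c_*)$, and $Z^{\mathsf T}RZ=O_P(1)$. Now use (10) and (12). ∎

### D.2 Proof of Theorem 2.2 for $\mu>5/2$

Fix $\zeta$ in the upper half-plane. Lemma C.2 gives $g_0(c_0+w\zeta)=o_P(w)$. By (21),
$$wW_{11}(c_0+w\zeta)\to\frac{1-\mathfrak s_x}{2\zeta}.$$
Convergence of Cauchy transforms implies vague convergence of measures. So the indices with $|\sqrt{\lambda_j}-c_0|<w$ carry total weight tending to $1-\mathfrak s_x$. The same indices carry weight tending to $1-\mathfrak s_y$ for $y$. It remains to show that there is at most one of them.

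By Lemma C.2, with probability tending to one no noise correlation lies within $2w$ of $c_0$. On this event, (3) gives, at $c=c_0-w$,
$$|\Phi_{11}(c)-\Phi_{11}(c+iw)|\le2\operatorname{Im}\Phi_{11}(c+iw)\to0.$$
Hence $\Phi_{11}(c)>0$, and $\Phi(c)$ has at most one negative eigenvalue. Lemma A.1(2) completes the proof. ∎

### D.3 The spectrum seen from the signal

Now let $\mu\le5/2$. The position of the signal depends on the noise, so estimates at deterministic points are not enough. We sample a point from a smoothed approximation of the signal's spectral measure.

Put $\eta_0=Aw$, where $A=1$ if $\mu<5/2$ and $A$ is a large constant if $\mu=5/2$. The function $\omega$ preserves the upper half-plane, and $\omega(z)\sim z$ at infinity. Therefore $1/\omega(z+i\eta_0)$ is the Cauchy transform of the probability density
$$\mathfrak p(t)=\frac{\operatorname{Im}\omega(t+i\eta_0)}{\pi|\omega(t+i\eta_0)|^2}\le\frac1{\pi\eta_0}.$$
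Given the noise, draw $\widehat c$ from $\mathfrak p$, independently of the signal.

**Lemma D.2.** There is a deterministic interval $\mathcal W$ centered at $c_0$, with $|\mathcal W|\prec w$ and $\mathbb P(\widehat c\in\mathcal W)\to1$. For deterministic $\zeta\to0$ with $n\operatorname{Im}\zeta\ge1$,
$$\mathbb E\bigl[|\mathcal Y(\widehat c+\zeta)-1|;\widehat c\in\mathcal W\bigr]\le\frac C{\sqrt{n\operatorname{Im}\zeta}}+\frac C{S\eta_0^2}+o(1).\tag{22}$$
Moreover, for all $B_1,B_2>0$,
$$\mathbb P\bigl(\operatorname{Im}\omega(\widehat c+i\eta_0)\le B_1,\ |\omega(\widehat c+i\eta_0)|\ge B_2\bigr)\le CB_1/B_2.\tag{23}$$

*Proof.* Take $y=w(\log S)^C$ with $C$ large. Lemma C.2 gives $g_0(c_0+iy+i\eta_0)=o_P(y)$. Consequently
$$\int\frac{y^2\,\mathfrak p(t)\,dt}{y^2+(t-c_0)^2}\to1,$$
and we may take $\mathcal W=[c_0-y,c_0+y]$.

By interlacing, changing one row in each matrix changes $g_0(z)$ by at most $C/(S\operatorname{Im}z)$. Since $\operatorname{Im}\omega(t+i\eta_0)\ge\eta_0$, it multiplies $\mathfrak p(t)$ by $1+O(1/(S\eta_0^2))$.

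Put $\lambda=(n\operatorname{Im}\zeta)^{1/2}$. For each $t\in\mathcal W$ and each sign, apply Proposition C.4 at $z=t+\zeta$ with
$$\Xi=\pi\eta_0\mathfrak p(t)\min\bigl(1,\lambda(\mathcal Y(z)-1)_\pm\bigr).$$
We can take $\Xi'\le C\eta_0\mathfrak p(t)\bigl(\lambda^{-1}+(S\eta_0^2)^{-1}\bigr)$. Divide by $\pi\eta_0$ and integrate over $\mathcal W$. The error $S^{-\kappa/2}|\mathcal W|/\eta_0$ tends to zero. Since $|x|\le\lambda^{-1}+|x|\min(1,\lambda|x|)$, we obtain (22).

The weak-type inequality for Cauchy transforms (Garnett, 2007, Chapter III) says that the set $\{t:|\omega(t+i\eta_0)|\le B\}$ has length at most $CB$. Integrating $\mathfrak p$ over the dyadic ranges of $|\omega|$ above $B_2$ gives (23). ∎

Below we write $\gamma_*=\pi\vartheta\mathfrak d_*$, so that $2c_*\gamma_*=\gamma$. Note that $\operatorname{Im}g_0=\pi\mathfrak d_*w\mathcal Y$.

### D.4 Proof of Theorem 2.3 and of Theorem 2.2 for $\mu<5/2$

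**Step 1.** Here $Sw^2=nw=S^{5-2\mu}\to\infty$. Put $\omega_S(\zeta)=\omega(\widehat c+w\zeta)/w$. By (22),
$$\operatorname{Im}\omega_S(\zeta)\to\operatorname{Im}\zeta+\gamma_*$$
at each point of the upper half-plane. These functions are positive and harmonic, so the convergence is locally uniform, with derivatives. Thus
$$\omega_S(\zeta)=\zeta+t_0+i\gamma_*+o_P(1),\qquad t_0=\operatorname{Re}\omega_S(i),$$
and $t_0$ is tight by (23). Lemma D.1 applies with $\mathfrak e=o_P(w)$ and gives
$$wW_{11}(\widehat c+w\zeta)=\frac{(1-\mathfrak s_x)/2}{\zeta+t_0+i\gamma_*}+o_P(1).\tag{24}$$

Place the weights $\cos^2\theta_{x,j}$ at the points $(\sqrt{\lambda_j}-\widehat c)/w$. By (24), on bounded intervals they approach $1-\mathfrak s_x$ times the Cauchy law with center $-t_0$ and half-width $\gamma_*$. By (1), this accounts for all the outlying weight. Its median is therefore $-t_0+o_P(1)$.

Passing from $\sqrt{\lambda_j}$ to $\lambda_j$ multiplies distances by $2c_*+o_P(1)$. This proves $\widehat z\to z_\rho$ and the first limit in (2). The argument for $y$ uses the same $\widehat c$ and $t_0$.

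The measure $(nw)^{-1}\sum_{c_j\in I_0}\delta_{(c_j-\widehat c)/w}$ has Poisson integral $\mathfrak d_*\mathcal Y(\widehat c+w\zeta)$, which tends to $\mathfrak d_*$. It therefore converges vaguely to $\mathfrak d_*$ times Lebesgue measure. Interlacing gives the second limit in (2).

**Step 2.** We may assume $N_S\ge1$. Choose $\eta\to0$ such that $nw\eta\to\infty$ and $N_S\eta\to0$. Put
$$u(\zeta)=\omega_S(\zeta+i\eta)-(\zeta+i\eta+t_0+i\gamma_*).$$
For each $S$ this function is bounded and analytic on the closed upper half-plane, and $u(i)\to0$. We claim that
$$\int|\operatorname{Im}u(t)|\frac{dt}{1+t^2}\to0.\tag{25}$$
On bounded intervals this follows from (22). The tails are controlled because $\operatorname{Im}u\ge-\gamma_*$ and the integral without absolute values equals $\pi\operatorname{Im}u(i)$.

Kolmogorov's inequality for conjugate functions (Garnett, 2007, Chapter III) bounds the Cauchy measure of $\{t:|u(t)-u(i)|>\epsilon\}$ by $C/\epsilon$ times the integral in (25). Hence $u\to0$ in measure on bounded intervals.

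Apply Lemma D.1 at $\widehat c+w(t+i\eta)$, with $t$ independent and uniform on a bounded interval. Here
$$\mathfrak e^2=O_P\bigl(w^2/(nw\eta)\bigr)=o_P(w^2),$$
so (24) also holds at $\zeta=t+i\eta$, in measure in $t$.

Take imaginary parts. The rescaled weights, smoothed by the Cauchy kernel of width $\eta$, have a density that approaches the limiting density in measure. By Step 1 and Scheffé's lemma, it does so in $L^1$ on bounded intervals.

The $\eta$-neighborhoods of any $N_S$ atoms have total length $o(1)$, and they keep at least half of the weight of those atoms after smoothing. So any $N_S$ atoms in a bounded interval have total weight $o_P(1)$. By Step 1, the outlying weight outside a large bounded interval is small. This proves the last assertion of Theorem 2.3. Taking $N_S=1$ and using (1) proves part 3 of Theorem 2.2. ∎

### D.5 Proof of Theorem 2.2 for $\mu=5/2$

Here $w=S^{-1/2}=1/n$. Put $z=\widehat c+iAw$. We discard events whose probability tends to zero when first $S\to\infty$ and then $A\to\infty$.

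By (22) and (23), we may assume that
$$\gamma_*/2\le\operatorname{Im}\omega(z)/w-A\le2\gamma_*,\qquad|\omega(z)|\le A^2w.$$
Then $\mathfrak e^2\le Cw^2/A$. By Lemma D.1, we may also assume that
$$|\omega+\mathcal Z|\le2A^2w,\qquad\operatorname{Im}(\omega+\mathcal Z)\ge(A+\gamma_*/4)w.\tag{26}$$

*Lower bound.* By (21) and (26), $|W_{11}(z)|\ge1/(CA^2w)$. For a large constant $C'$, the atoms farther than $C'A^2w$ from $\widehat c$ supply at most half of this bound. The closer atoms therefore have total weight at least $1/(CA)$.

Since $\mathcal Y(z)\le C$, at most $CA^3$ noise correlations lie that close to $\widehat c$. By interlacing, the same is true of the $\sqrt{\lambda_j}$. So one of the weights is at least $1/(CA^4)$.

*Upper bound.* Suppose that $\cos^2\theta_{x,j}\ge1-\mathfrak s_x-A^{-4}$ for some $j$. By (1), $j$ is outlying and the other outlying weights sum to at most $A^{-4}+o_P(1)$. Hence
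$$W_{11}(z)=\frac{(1-\mathfrak s_x)/2}{z-\sqrt{\lambda_j}}+O\Bigl(\frac1{A^5w}\Bigr).$$
Compare this with (21) and invert, using the first bound in (26). We get
$$\bigl|\omega+\mathcal Z-(z-\sqrt{\lambda_j})\bigr|\le Cw/A.$$
For large $A$ this contradicts the second bound in (26). ∎

### D.6 Proof of Theorem 3.1

**Step 1.** For a continuous function $\varphi$, put $\Psi_\varphi=\sum_j\varphi(\lambda_j)\widehat{\mathbf x}_j\widehat{\mathbf x}_j^{\mathsf T}$. Suppose that $\varphi$ vanishes on $[0,\lambda_+]$. We claim that, up to $o_P(1)$:

- (a) $\Pi_{\mathcal J}\Psi_\varphi\Pi_{\mathcal J}$ is block diagonal over the components of the graph;
- (b) $\Pi_{\mathcal J}\Psi_\varphi\mathbf x=0$;
- (c) $(\Psi_\varphi)_{kk}=0$, uniformly in $k\notin\mathcal J$.

Add the heavy rows and the signal to the light rows. For fixed nonreal $z$, evaluate the formula for $F^+$ in Lemma A.1(1) on $\mathbb R^{\mathcal J}$, $\mathbf x$, and $\mathbf y$. By Lemma B.1(2), (8), and (9), every factor is bounded and asymptotically block diagonal, with the signal forming its own block.

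For $k\notin\mathcal J$, the vector $e_k$ is asymptotically orthogonal to all the added rows. So the corresponding entries of $F^+$ and $F$ agree up to $o_P(1)$, uniformly in $k$.

These statements pass to $R^+=D^{-1}-D^{-1}F^+D^{-1}$. Linear combinations of the functions $h\mapsto(z-h)^{-1}$ are dense in $C[-1,1]$, so they also pass to $\Psi_\varphi$. This gives (a) and (b). It gives (c) because the light rows have no outliers.

**Step 2.** For a unit vector $v\in\mathcal O$, put $v_{\mathcal J}=\Pi_{\mathcal J}v$. A positive semidefinite matrix of size at most $L$ is bounded by $L$ times its diagonal. Also, $\Psi/\varepsilon$ dominates the projector on $\mathcal O$. By (a),
$$|v_{\mathcal J}|^4=\langle v_{\mathcal J},v\rangle^2\le\varepsilon^{-1}v_{\mathcal J}^{\mathsf T}\Psi v_{\mathcal J}\le\varepsilon^{-1}L\,\mathcal L(v)+o_P(1).\tag{27}$$

Delete the columns in $\mathcal J$, and mark the resulting objects by $-$. Lemma B.1 applies to the remaining noise. For $c\in(\sqrt{\lambda_+},1)$, the matrix $\Phi_0(c)$ has at most one negative eigenvalue, and it has none if $\rho^2\le\rho_c^2$. By Lemma A.1(2), $\lambda_2^-\le\lambda_++o_P(1)$. If $\rho^2\le\rho_c^2$, the same bound holds for $\lambda_1^-$.

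The row space of $\mathbf V$ is contained in the direct sum of $\mathbb R^{\mathcal J}$ and the row space of $\mathbf V^-$. If $v\perp\widehat{\mathbf x}_1^-$, projecting $v$ on both spaces gives
$$\lambda_++\varepsilon\le|v_{\mathcal J}|^2+\lambda_2^-.$$
By (27) and the minimax principle, $l_2\ge\varepsilon^3/L-o_P(1)$. If $\rho^2\le\rho_c^2$, no orthogonality is needed and the bound holds for $l_1$. Take $l_0=\varepsilon^3/(2L)$.

**Step 3.** In the setting of part 1, choose $\varphi$ supported above $\lambda_++\varepsilon$ and equal to $1$ near $z_\rho$. Put $v_*=\Psi_\varphi\mathbf x\in\mathcal O$.

By Lemma B.2, both $|v_*|^2$ and $\langle v_*,\mathbf x\rangle$ tend to $1-\mathfrak s_x$. The squared length of the projection of $v_*/|v_*|$ on the row space of $\mathbf V$ tends to $z_\rho$.

By (b), and by (c) applied to $\Psi$, we have $\mathcal L(v_*)\to0$. Hence $l_1\to0$. The gap from Step 2 then forces $\check{\mathbf x}=\pm v_*/|v_*|+o_P(1)$, which proves the remaining limits. The proof for $y$ is the same. ∎
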